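# Online Fair Allocations with Binary Valuations and Few Reassignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When indivisible goods arrive online and agents have submodular binary valuations, a deterministic non-wasteful algorithm with irrevocable decisions can guarantee only a $\frac12$-approximation of envy-freeness up to one item (EF1), maximin share fairness (MMS), or maximum social welfare. For chores with supermodular binary costs, no finite approximation is possible. We ask how many earlier items must change hands to remove these losses. For $n$ agents and $t$ goods, we give a deterministic algorithm that satisfies all three requirements exactly after every arrival, with $O(n^8\log^2 t)$ amortized reassignments per item. For chores, $O(\log^2 t)$ suffice for any number of agents. Conversely, already for two agents, deterministic algorithms need $\Omega(\log t)$ amortized reassignments for exact MMS with goods, and for any finite approximation of MMS with chores. Maintaining a leximin or maximum Nash welfare allocation of goods needs $\Omega(t)$ per item for four agents.

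## 1 Introduction

Submodular binary valuations, also called matroid rank valuations, are among the best-behaved preferences in fair division. Offline, maximum utilitarian social welfare (USW) is compatible with EF1 [5] and with MMS [4]. Similar statements hold for chores with supermodular binary costs, with utilitarian social cost (USC) in place of welfare [3].

Wang and Wei [20] determined what remains when items arrive one by one and decisions are deterministic and final. For goods, the best non-wasteful ratio is $\frac12$ for each of EF1, MMS, and USW. For chores, none of the three can be approximated. Their hard instances have at most six items, so a few corrections would repair each of them. Such corrections are often possible: equipment can be moved, and a standing duty can be handed over. It is not clear, however, whether corrections stay rare over a long sequence. This leads to the following problem.

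(*Online Fair Division with Reassignments*) A fixed set of agents receives an unknown number of items, one per round. In each round, the algorithm places the new item and may move earlier items between agents. Every round must end with a fair and efficient allocation, and the total number of moves should be small.

Recomputing the allocation in every round may move $\Theta(t)$ items per arrival. We ask:

> *Can a polylogarithmic number of reassignments per item restore exact EF1, exact MMS, and optimal efficiency, all at once?*

### 1.1 Our Contributions

The answer is yes for chores, and yes for goods up to a factor polynomial in the number of agents. Table 1 summarizes the results. All bounds are amortized, which is unavoidable, since a single round can require $\Omega(t)$ reassignments.

| Setting | Guarantee in every round | LB | UB |
|---|---|---|---|
| Submodular binary goods | EF1, MMS, and max-USW | $\Omega(\log t)$ (Thm 1) | $O(n^8\log^2 t)$ (Thm 3) |
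| | EF1 and max-USW | $\Omega(\log t)$ (Thm 1) | $O(n+\log^2 t)$ (Thm 2) |
| | MMS and max-USW | $\Omega(\log t)$ (Thm 1) | $O(n\log t+\log^2 t)$ (Thm 2) |
| | Leximin or max Nash welfare | $\Omega(t)$ (Prop 1) | $t$ (trivial) |
| Supermodular binary chores | EF1, MMS, and min-USC | $\Omega(\log t)$ (Thm 4) | $O(\log^2 t)$ (Thm 5) |

*Table 1: Amortized reassignments per item for deterministic algorithms. LB: lower bound. UB: upper bound. The lower bounds use two agents, except Proposition 1, which uses four.*

- Our main result is the Quota-Stack Algorithm for goods (Theorem 3). For fixed $n$, it adds both fairness notions within the order of the bound that Buchbinder et al. [9] prove for welfare alone. It maintains for each agent a quota that is at least her maximin share and can be met by short chains of exchanges. The quotas are chosen so that EF1 is never violated towards an agent who holds exactly her quota. We have not optimized the exponent of $n$.
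- If only one fairness notion is required, simpler algorithms have a much smaller dependence on $n$ (Theorem 2). The standard offline rules, leximin and maximum Nash welfare, cannot be followed cheaply (Proposition 1).
- For chores, the Water-Filling Algorithm achieves all three guarantees with a bound independent of $n$ (Theorem 5). With $o(\log t)$ amortized reassignments, a deterministic algorithm has no finite ratio for MMS or USC (Theorem 4).

### 1.2 Related Work

**Online Fair Allocation.** For additive binary valuations, EF1 needs no reassignments [1]. Hosseini et al. [12] and Borst and Springer [8] give approximate guarantees for irrevocable class matching, and Wang and Wei [20] treat general submodular binary valuations and supermodular binary costs. Kulkarni et al. [16] show that even envy-freeability by subsidies cannot be maintained irrevocably for submodular binary valuations. He et al. [11] introduced the objective of maintaining EF1 with few reassignments, for additive valuations and without an efficiency requirement. Huang and Teh [13, 14] allow reassignments that harm no agent, but do not limit their number.

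**Online Matching with Reassignments.** Grove et al. [10] prove an amortized $\Omega(\log t)$ lower bound for maintaining a maximum bipartite matching. Bernstein et al. [7] prove an $O(\log^2 t)$ upper bound, and Buchbinder et al. [9] extend it to matroids. Their result covers efficiency alone in our setting. Lemma 3 is a version of it, and our lower bounds adapt path constructions from [7, 10].

**Offline Fair Allocation.** Transfers that remove envy are due to Benabbou et al. [5], and transfers along exchange paths appear in [4, 19]. Leximin and Nash welfare are studied in [2, 5], and further work on MMS includes [15]. For chores, Barman et al. [3] first compute a largest zero-cost partial allocation and then distribute the remainder, as we do. We claim no novelty for offline existence. Our contribution is to bound the number of reassignments. The main algorithm also uses two general devices: region growing [17] and rebuilding on a binary-counter schedule [6].

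## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the agents and $T=\{e_1,\dots,e_t\}$ the items in order of arrival, with $n,t\ge2$. Let $T^k=\{e_1,\dots,e_k\}$. An allocation ${\bf A}=(A_1,\dots,A_n)$ in round $k$ consists of disjoint subsets of $T^k$. It is *complete* if it covers $T^k$. For a vector $x$ and $S\subseteq N$, we write $x(S)=\sum_{i\in S}x_i$.

Each agent $i$ has a matroid on $T$, with rank function $r_i$ and closure operator $\mathrm{cl}_i$. For goods, her valuation is $v_i=r_i$. For chores, her cost is $c_i(Y)=|Y|-r_i(Y)$. These are exactly the submodular binary valuations [18] and the supermodular binary costs [3, Lemma 2]. We put $\rho(Y)=\sum_{i\in N}r_i(Y)$.

**Deterministic online algorithms.** In round $k$, an algorithm may query ranks of subsets of $T^k$, and it outputs an allocation ${\bf A}^k$. It does not know $t$. A *reassignment* is a pair $(k,e)$ with $e\in T^{k-1}$ such that the owner of $e$, possibly nobody, differs in ${\bf A}^{k-1}$ and ${\bf A}^k$. All our algorithms run in polynomial time and never retrieve a discarded good.

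**Optimal allocations.** An allocation is *clean* if each $A_i$ is independent for agent $i$. Let $\mathrm{opt}^k$ be the largest number of items in a clean allocation of $T^k$, and call a clean allocation of this size *optimal*. Every bundle contains an independent subset of the same rank, so $\mathrm{opt}^k$ is also the maximum of $\sum_i r_i(A_i)$ over all allocations. The matroid union theorem [18, Corollary 42.1a] states that

$$\mathrm{opt}^k=\min_{Y\subseteq T^k}\big(|T^k\setminus Y|+\rho(Y)\big).\tag{1}$$

The function $f(Y)=\rho(Y)-|Y|$ is submodular. Hence (1) has a unique largest minimizer $X^k$, which is computable in polynomial time.

**Lemma 1.** *We have $X^{k-1}\subseteq X^k$. Every optimal allocation of $T^k$ allocates all of $T^k\setminus X^k$ and satisfies $|A_i\cap X^k|=r_i(X^k)$ for all $i$.*

*Proof.* By submodularity and the minimality of $f(X^{k-1})$,
$$f(X^{k-1}\cup X^k)\le f(X^k)+f(X^{k-1})-f(X^{k-1}\cap X^k)\le f(X^k),$$
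which gives the inclusion. A clean allocation has at most $|T^k\setminus X^k|$ items outside $X^k$, and agent $i$ has at most $r_i(X^k)$ inside. By (1), all these bounds are attained in an optimal allocation. ∎

**The exchange graph.** Let $\bf A$ be clean. Its exchange graph has vertex set $T^k$. There is an arc $g\to e$ if, for some agent $j$, we have $g\in A_j$, $e\notin A_j$, and $e\notin\mathrm{cl}_j(A_j-g)$. If $e\in \mathrm{cl}_j(A_j)\setminus A_j$, the items of $A_j$ with an arc to $e$ are exactly the other elements of the unique circuit in $A_j+e$.

Let $F_i=T^k\setminus\mathrm{cl}_i(A_i)$, and let $F_D=\bigcup_{i\in D}F_i$ for $D\subseteq N$. Consider a shortest path $g_0,\dots,g_h$ from $F_D$ to some target set. To *shift* along it, give $g_0$ to an agent $i\in D$ with $g_0\in F_i$, and give each $g_{l+1}$ to the previous owner of $g_l$. Agent $i$ gains one item, the owner of $g_h$ (if any) loses one, and all other bundle sizes are unchanged. The next lemma is standard.

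**Lemma 2.** *A shift produces a clean allocation.*

*Proof.* Fix an agent $j$. Start from $A_j$ with all path items removed, and add her new items $g_{l+1}$ in decreasing order of $l$. A shortest path has no arc from $g_l$ to an item after $g_{l+1}$. So just before $g_{l+1}$ is added, the current set lies in $\mathrm{cl}_j(A_j-g_l)$, while $g_{l+1}$ does not. Independence is therefore preserved. If $j=i$, add $g_0$ last. No later path item is in $F_i$, so the current set lies in $\mathrm{cl}_i(A_i)$, while $g_0$ does not. ∎

**Example.** Each of two agents counts the distinct useful items she holds. Agent 1 regards $e_1$ and $e_3$ as duplicates. Agent 2 regards $e_1$ and $e_2$ as duplicates and $e_3$ as useless. If ${\bf A}^2=(\{e_1\},\{e_2\})$, then $e_3$ adds no value to either bundle. Shifting along $e_2\to e_1\to e_3$ gives $(\{e_2,e_3\},\{e_1\})$, which has welfare 3 and uses two reassignments.

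Every round of our algorithms starts with the procedure $\mathsf{Insert}(e_k)$. If there is a path from $F_N$ to $e_k$, it shifts along a shortest one. Otherwise, it leaves $e_k$ unallocated. The following bound is essentially that of [7, 9]. We include a proof because our algorithms alter the allocation between insertions.

**Lemma 3.** *Suppose that between consecutive calls to $\mathsf{Insert}$, the allocation may be replaced by any clean allocation of the same allocated items. Then it is optimal after every call, and the calls make $O(t\log^2t)$ reassignments in total.*

*Proof.* Consider round $k$ before the call. Let $Q_h$ be the set of items that reach $e_k$ by at most $h$ arcs. All its items except $e_k$ are allocated. If $Q_h\cap F_N=\emptyset$, the description of arcs by circuits gives $Q_h\subseteq\mathrm{cl}_j(A_j\cap Q_{h+1})$ for every $j$. For $Y\subseteq T^{k-1}$, put $z_h=|Q_h\setminus Y|-1$. Then

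$$Q_h\cap F_N=\emptyset\quad\Longrightarrow\quad\rho(Y\cup Q_h)\le\rho(Y)+z_{h+1}.\tag{2}$$

If a path exists, the shift adds one item, and the result is optimal by induction. Otherwise, take $h$ with $Q_h=Q_{h+1}$ and $Y=X^{k-1}$. Substituting $Y\cup Q_h$ into (1) and using (2) gives $\mathrm{opt}^k\le\mathrm{opt}^{k-1}$. So the allocation is again optimal.

Let $K^k$ be the set of allocated items after round $k$. For $0<\delta<1$, define
$$H^k=\max_{Y\subseteq K^k}\big(|Y|-(1-\delta)\rho(Y)\big).$$
This sequence starts at zero and is nondecreasing. It is at most $\delta t$, because $\rho(Y)\ge|Y|$ for $Y\subseteq K^k$.

Suppose that round $k$ uses a path with $\ell\ge1$ arcs and that $H^k<H^{k-1}+1$. Let $Y$ attain $H^{k-1}$. For $h<\ell$, the set $Y\cup Q_h$ and (2) give
$$H^k\ge H^{k-1}+z_h+1-(1-\delta)z_{h+1}.$$
Thus $(1-\delta)z_{h+1}>z_h$. Since $z_0=0$, we get $z_1\ge1$ and $t>z_\ell\ge e^{\delta(\ell-1)}$.

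Consequently, at most $\delta t$ rounds have $\ell-1\ge(\ln t)/\delta$. For each integer $L\ge1$, at most $(t\ln t)/L$ rounds therefore have $\ell>L$: take $\delta=(\ln t)/L$ if $L>\ln t$, and otherwise the claim is trivial. Summing over $L<t$ bounds the total number of arcs by $t+t\ln t\,(1+\ln t)$. ∎

## 3 Allocation of Goods

In this section, all valuations are submodular binary. We use the following notions from [20].

**Definition 1 (EF1).** Agent $i$ *strongly envies* agent $j$ if $A_j\ne\emptyset$ and $v_i(A_j-g)>v_i(A_i)$ for every $g\in A_j$. An allocation is EF1 if there is no strong envy.

**Definition 2 (MMS).** Let $\mathsf{MMS}_i^k$ be the maximum of $\min_j v_i(B_j)$ over allocations $\bf B$ of $T^k$. An allocation is MMS if $v_i(A_i)\ge\mathsf{MMS}_i^k$ for all $i$.

**Definition 3 (Efficiency).** An allocation is max-USW if it maximizes $\sum_i v_i(A_i)$. It is non-wasteful (NW) if every allocated good has positive marginal value for its owner, and every discarded good has zero marginal value for every agent.

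Every optimal allocation is NW and max-USW.

### 3.1 The Necessity of Reassignments

A *path instance* has two agents. Its items are the edges of a bipartite graph whose components are paths. The rank $r_1(Y)$ counts the left vertices touched by $Y$, and $r_2(Y)$ counts the right vertices. Call an allocation *perfect* if it is clean and complete. Every path instance has a perfect allocation.

**Lemma 4.** *Suppose that a deterministic algorithm outputs a perfect allocation in every even round of every path instance. Then on some path instance with $t$ items it makes $\Omega(t\log t)$ reassignments, including $\Omega(t)$ in a single round.*

*Proof.* Map each edge to its endpoint on its owner's side. In a perfect allocation this map is injective. Each path then has exactly one unused vertex, its *hole*, and every edge is mapped to its endpoint farther from the hole.

Start with $2^m$ paths of two edges, each with both ends on the left. In stage $l=1,\dots,m$, all paths have $L=2^{l+1}-2$ edges. Pair them up. For each pair, choose on each path an end at distance at least $L/2$ from its current hole. Join the two chosen ends to a new right vertex by two new edges.

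The hole of the joined path lies outside at least one of the two old paths. On that path, every edge between the old hole and the chosen end has changed owner. Stage $l$ thus costs at least $2^{m-l}(2^l-1)\ge2^{m-1}$ reassignments. The total is at least $m2^{m-1}$, with $2^{m+2}-2$ items, and the last two rounds cost at least $2^m-1$. For other values of $t$, append isolated edges. ∎

**Theorem 1.** *For two agents with submodular binary valuations, every deterministic algorithm that maintains MMS, or that maintains max-USW, makes $\Omega(t\log t)$ reassignments on some instance with $t$ goods.*

*Proof.* Consider an even round $k$ of a path instance. For either agent, the goods form pairs of duplicates and an even number of singletons. Splitting each pair and halving the singletons shows that $\mathsf{MMS}_i^k=k/2$. Each requirement therefore forces welfare $k$, and hence a perfect allocation. Lemma 4 applies. ∎

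A leximin allocation lexicographically maximizes the increasingly sorted vector of values. A maximum Nash welfare allocation maximizes their product. Both rules are much more expensive to maintain.

**Proposition 1.** *For four agents with submodular binary valuations, maintaining a leximin or a maximum Nash welfare allocation requires $\Omega(t^2)$ reassignments on some instance with $t$ goods.*

*Proof.* Take a path $w_0,\dots,w_L$ with $L\ge3$ odd. Vertex $w_0$ belongs to agent 3, vertex $w_L$ belongs to agent 4, and the inner vertices alternate between agents 1 and 2. The goods are the edges, together with private goods that only one agent values. An agent's value is the number of her vertices touched plus the number of her private goods.

Release the edges, $L+1$ private goods of agent 3, and $L$ private goods of agent 4. Then release $L$ pairs of private goods, alternately for agents 4 and 3. After each pair, $\sum_i r_i(T^k)=k+1$, so some agent must fall short of her full rank. Any one agent can be made the only one to fall short, by exactly one.

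Both rules select the agent with the largest full rank, who is alternately agent 4 and agent 3. The unused vertex thus alternates between $w_L$ and $w_0$, and each pair changes the owners of all $L$ edges. This gives $L^2$ reassignments with $5L+1$ goods. ∎

### 3.2 Maximum Welfare with EF1 or MMS

For the rest of Section 3, allocations are clean, and $u_i=|A_i|=v_i(A_i)$.

**Lemma 5.** *Let $i,j\in N$ and $Y\subseteq T^k$.*

1. *$\mathsf{MMS}_i^k\le r_i(Y)+\lfloor|T^k\setminus Y|/n\rfloor$.*
2. *If $u_i\ge r_i(Y)$ and $|A_j\setminus Y|\le u_i-r_i(Y)+1$, then $i$ does not strongly envy $j$.*
3. *If $i$ strongly envies $j$, then $u_j\ge u_i+2$ and $A_j\cap F_i\ne\emptyset$.*

*Proof.* For part 1, every allocation has a bundle with at most $\lfloor|T^k\setminus Y|/n\rfloor$ goods outside $Y$. For part 2, if $A_j\subseteq Y$, then $r_i(A_j)\le u_i$. Otherwise, any $g\in A_j\setminus Y$ satisfies $r_i(A_j-g)\le r_i(Y)+|A_j\setminus Y|-1\le u_i$. Part 3 follows from part 2 with $Y=\emptyset$, and from $r_i(A_j)>r_i(A_i)$. ∎

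If $i$ strongly envies $j$, an *envy move* gives one good of $A_j\cap F_i$ to $i$. It preserves optimality.

**Observation 1.** *Let $G=\sum_{i<j}|u_i-u_j|$. Changing one bundle size by one raises $G$ by at most $n-1$. An envy move lowers $G$ by at least two.*

*Proof.* The first claim is immediate. In an envy move, the term of the two agents involved falls by two. For any third agent, the sum of her two terms with them does not increase, by convexity. ∎

Define the *ceiling* of agent $i$ in round $k$ by
$$b_i^k=\min\big\{r_i(T^k),\ r_i(X^k)+\lfloor|T^k\setminus X^k|/n\rfloor\big\}.$$
Lemma 5 and (1) give
$$\mathsf{MMS}_i^k\le b_i^k\qquad\text{and}\qquad b^k(N)\le\mathrm{opt}^k.\tag{3}$$

Given $D\subseteq N$, let $R_h$ be the set of goods reachable from $F_D$ by at most $h$ arcs. Let $S_h$ consist of $D$ and the owners of the goods in $R_h$.

**Lemma 6.** *If $\bf A$ is optimal, then all goods of $R_h$ are allocated, and every $j\in S_h$ satisfies*
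$$|A_j\cap R_h|\le u_j-r_j(T^k\setminus R_{h+1}).$$

*Proof.* A shift to a reachable unallocated good would contradict optimality. For the inequality, we show that every $e\in T^k\setminus R_{h+1}$ lies in $\mathrm{cl}_j(A_j\setminus R_h)$. This is clear if $e\in A_j$, so let $e\notin A_j$. If $e$ were in $F_j$, it would either belong to $R_0$ (when $j\in D$) or receive an arc from a good of $A_j\cap R_h$. Hence $e\in\mathrm{cl}_j(A_j)$. The circuit of $A_j+e$ avoids $R_h$, since $e$ receives no arc from $R_h$. ∎

**Theorem 2.** *For submodular binary valuations, a deterministic algorithm can maintain an NW and max-USW allocation that is*

- *EF1, with $O(t(n+\log^2t))$ reassignments in total,*
- *or MMS, with $O(t(n\log t+\log^2t))$ reassignments in total.*

*Proof.* Each round starts with $\mathsf{Insert}$, whose cost is bounded by Lemma 3.

For EF1, make envy moves until no strong envy remains. By Observation 1, there are at most $(n-1)t/2$ of them in total.

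For MMS, the shares can be computed in polynomial time [4]. Suppose that $u_i<\mathsf{MMS}_i^k$, and take $D=\{i\}$, so that $R_0\neq\emptyset$. By (3), some agent holds more than her share. If $S_h$ contains no such agent, then $|S_h|\le n-1$, and Lemmas 5 and 6 give $|A_j\cap R_h|\le|R_{h+1}|/n$ for all $j\in S_h$. In that case $|R_h|\le(1-1/n)|R_{h+1}|$.

Therefore, a path with at most $n\ln t$ arcs leads from $F_i$ to the bundle of an agent above her share. Shift along a shortest such path, and repeat. The quantity $\sum_j\min\{u_j,\mathsf{MMS}_j^k\}$ never decreases over the whole run, is at most $t$, and rises with each of these shifts. So there are at most $t$ of them. ∎

### 3.3 Maximum Welfare with Both EF1 and MMS

The two analyses above do not combine. An envy move may push the donor below her share, and the shift that compensates her may raise $G$ again.

We therefore replace the shares by larger *quotas* $q_i$. They are chosen so that, once all quotas are met, nobody strongly envies an agent who holds exactly her quota. The ceilings have this property, but they may be impossible or expensive to meet.

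We start from the ceilings and lower one quota at a time, and only when a search for a short path fails. A failed search identifies a group $S\ne N$ that holds a set $R$ of goods and has little access to any others. Its members can be promised about $|R|/|S|$ of these goods each, whereas MMS requires only about $|R|/n$. The difference is a safety margin proportional to $|R|$, which keeps the decision valid for a number of rounds.

Since ceilings can jump, we measure time by a clock with $\tau^0=0$ and
$$\tau^k=\tau^{k-1}+1+\sum_{i\in N}|b_i^k-b_i^{k-1}|,\qquad\text{where } b_i^0=0.$$

Decisions are stored on a stack of *records*. Each record has a group $S$, an integer cap $\theta_j$ for each $j\in S$, and an expiry time. At any moment, **the quota $q_i$ is the minimum of $b_i^k$ and all caps of agent $i$ on the stack.** Let $\varepsilon=1/(2n^3)$.

---

**Algorithm 1: Quota-Stack Algorithm**

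Start with empty bundles and an empty stack. When $e_k$ arrives:

1. Run $\mathsf{Insert}(e_k)$.
2. Update the ceilings and the clock. If some record has expiry time at most $\tau^k$, delete the lowest such record and all records above it.
3. While $D=\{i:u_i<q_i\}$ is nonempty, run $\mathsf{Repair}(D)$.
4. While some agent strongly envies an agent $j$ with $u_j>q_j$, make the corresponding envy move.

---

**Algorithm 2: $\mathsf{Repair}(D)$**

1. Let $h\ge0$ be the least index with $|R_{h+1}|\le(1+\varepsilon)|R_h|$. Put
$$R=R_h,\qquad S=S_h,\qquad Y=T^k\setminus R_{h+1},\qquad s=\lfloor\varepsilon|R|\rfloor.$$
2. If some $a\in S$ has $u_a>q_a$, shift along a shortest path from $F_D$ to $A_a$ and return.
3. List $S$ as $j_1,j_2,\dots$ in nondecreasing order of $r_j(Y)$. Put $\lambda_{j_1}=0$ and
$$\lambda_{j_{l+1}}=\lambda_{j_l}+\min\{2s,\ r_{j_{l+1}}(Y)-r_{j_l}(Y)\},\qquad\beta_j=r_j(Y)-\lambda_j.$$
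4. Let $M=\max_{j\in S}(q_j-\beta_j)$, attained by agent $a$. Push a record with caps $\theta_a=\beta_a+M-1$ and $\theta_j=\beta_j+M$ for $j\in S\setminus\{a\}$. Its *period* $p$ is the largest power of two with $p\le s+1$. Its expiry time is the least multiple of $p$ greater than $\tau^k$.
5. If $a\notin D$, shift along a shortest path from $F_D$ to $A_a$.

---

**Theorem 3.** *For $n$ agents with submodular binary valuations, the Quota-Stack Algorithm ends every round with an NW allocation that is EF1, MMS, and max-USW. Over $t$ rounds it makes $O(n^8t\log^2t)$ reassignments.*

All shifts and envy moves after step 1 keep the allocation clean and preserve the set of allocated goods. Thus Lemma 3 applies, and the allocation is optimal throughout steps 2–4. The proof of Theorem 3 uses two observations and three lemmas. Let
$$W=\sum_{i\in N}\min\{u_i,q_i\},$$
and call the nonnegative integer $q(N)-W$ the *deficit*.

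**Observation 2.** *Each call to $\mathsf{Repair}$ moves $O(n^3\log t)$ goods and lowers the deficit by one. It raises $W$ by one if it returns in line 2. Otherwise, it lowers $q(N)$ by one and preserves $W$. Counting each call as one operation, $W$ decreases only when ceilings are updated, and then by at most the sum of their decreases.*

*Proof.* For $i\in D$, we have $u_i<r_i(T^k)$, so $R_0\ne\emptyset$. The choice of $h$ gives $(1+\varepsilon)^h\le t$, and so $h=O(n^3\log t)$. In lines 2 and 5, agent $a$ is in $S\setminus D$ and thus owns a good of $R_h$. The shift therefore moves at most $h+1$ goods.

In line 2, an agent above her quota loses one good and an agent below her quota gains one. In line 4, $q_a$ falls by one and no other quota changes. If $a\in D$, this preserves $W$. If $a\notin D$, then $u_a=q_a$ held before, both fall by one, and an agent of $D$ gains a good. This also preserves $W$.

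Finally, insertions do not lower bundle sizes, deleting records does not lower quotas, and step 4 takes goods only from agents above their quotas. ∎

By Observations 1 and 2, both loops terminate, and each round ends with $u_i\ge q_i$ for all $i$. For a given record, a superscript $\circ$ denotes a value at the start of the call that created it.

**Observation 3.** *A record created in round $k_0$ satisfies $|S|\le n-1$, $|T^{k_0}\setminus Y|\le|R|+s$, and*
$$q^\circ(S)>u^\circ(S)\ge|R|+\sum_{j\in S}r_j(Y).\tag{4}$$
*Moreover, for $i,j\in S$,*
$$0\le\lambda_i\le2s(n-2),\qquad\text{and}\qquad\beta_j>\beta_i\ \Longrightarrow\ \lambda_j\ge\lambda_i+2s.\tag{5}$$

*Proof.* No agent of $S$ is above her quota, and those of $D\subseteq S$ are below. This gives the first inequality of (4). It also shows $S\ne N$, because $q^\circ(N)\le u^\circ(N)$ by (3). The second inequality is Lemma 6 summed over $S$. The bound on $|T^{k_0}\setminus Y|=|R_{h+1}|$ follows from line 1 and integrality.

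The list in line 3 has at most $n-2$ steps. Along it, both $\lambda$ and $\beta$ are nondecreasing. Each step raises $\lambda$ by at most $2s$, and by exactly $2s$ if it raises $\beta$. This proves (5). ∎

The next lemma is the key step. It shows that a record constrains the contents of the bundles for as long as it stays on the stack, however the goods have moved in the meantime.

**Lemma 7.** *Let a record with data $R,S,Y,s$ be on the stack at the end of round $k$. At that moment:*

1. *every $i\in S$ has $\theta_i-r_i(Y)\ge\max\{\lfloor|T^k\setminus Y|/n\rfloor,\ 2s\}$;*
2. *every $j\notin S$ has $|A_j\setminus Y|\le2s$;*
3. *every $j\in S$ has $|A_j\setminus Y|\le u_j-r_j(Y)+2s$.*

*Proof.* Suppose that the record was created in round $k_0$. Let $V^+$ and $V^-$ be the sums of all increases and all decreases of ceilings in rounds $k_0+1,\dots,k$. The record has not expired, so
$$(k-k_0)+V^++V^-=\tau^k-\tau^{k_0}\le p-1\le s.\tag{6}$$
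In particular, $|T^k\setminus Y|\le|R|+s+(k-k_0)\le|R|+2s$.

For part 1, inequality (4) and $\beta_j\le r_j(Y)$ give $|S|\,M\ge\sum_{j\in S}(q_j^\circ-\beta_j)>|R|$. Since $M$ is an integer, $M-1\ge\lfloor|R|/(n-1)\rfloor$. Also, $|R|\ge2n^3s$ gives
$$\frac{|R|}{n-1}-\frac{|R|}{n}\ge2ns\ge2s(n-2)+\frac{2s}{n}.$$
Using (5), we obtain
$$\theta_i-r_i(Y)\ge M-1-\lambda_i\ge\Big\lfloor\frac{|R|}{n-1}-2s(n-2)\Big\rfloor\ge\Big\lfloor\frac{|R|+2s}{n}\Big\rfloor.$$
The last expression is at least both terms in part 1.

For parts 2 and 3, we first show that $S$ has kept almost all of its total value. At creation, no agent in $S$ was above her quota and no agent outside $S$ was below. Hence $W^\circ=u^\circ(S)+q^\circ(N\setminus S)$. All quotas are now met, so Observation 2 gives
$$q(N)=W\ge W^\circ-V^-.$$
All records that were on the stack at creation are still there, so
$$q(N\setminus S)\le q^\circ(N\setminus S)+V^+.$$
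Subtracting gives $u(S)\ge q(S)\ge u^\circ(S)-V^+-V^-$. By (4) and (6),
$$
\begin{aligned}
\sum_{j\notin S}|A_j\setminus Y|+\sum_{j\in S}\big(r_j(Y)-|A_j\cap Y|\big)
&=\sum_{j\in N}|A_j\setminus Y|+\sum_{j\in S}r_j(Y)-u(S)\\
&\le|T^k\setminus Y|-|R|+V^++V^-\\
&\le s+(k-k_0)+V^++V^-\ \le\ 2s.
\end{aligned}
$$
Every term on the left is nonnegative, because the allocation is clean. Each term is therefore at most $2s$, which proves both parts. ∎

**Lemma 8.** *At the end of round $k$, every agent $i$ has $q_i\ge\mathsf{MMS}_i^k$, and she does not strongly envy any agent $j$ with $u_j=q_j$.*

*Proof.* The first claim follows from (3) if $q_i=b_i^k$. If $q_i$ is a cap, it follows from Lemmas 5(1) and 7(1). For the second claim, fix $j$ with $u_j=q_j$ and consider what determines $q_i$.

**Case 1:** $q_i=r_i(T^k)$. Agent $i$ has her largest possible value and envies nobody.

**Case 2:** $q_i=r_i(X^k)+\lfloor|T^k\setminus X^k|/n\rfloor$. By Lemma 1 and $u_j\le b_j^k$,
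$$|A_j\setminus X^k|=u_j-r_j(X^k)\le\lfloor|T^k\setminus X^k|/n\rfloor\le u_i-r_i(X^k).$$
Lemma 5(2) applies with the set $X^k$.

**Case 3:** $q_i=\theta_i$ for some record on the stack. Then $u_i\ge\beta_i+M-1$, and Lemma 7(1) gives $u_i-r_i(Y)\ge2s$. There are three subcases.

- If $j\notin S$, then $|A_j\setminus Y|\le2s\le u_i-r_i(Y)$ by Lemma 7(2), and Lemma 5(2) applies.
- If $j\in S$ and $\beta_j\le\beta_i$, then $u_j=q_j\le\beta_j+M\le u_i+1$, and Lemma 5(3) excludes strong envy.
- If $j\in S$ and $\beta_j>\beta_i$, then $u_j\le\beta_j+M$, Lemma 7(3), and (5) give
$$|A_j\setminus Y|\le M-\lambda_j+2s\le M-\lambda_i\le u_i-r_i(Y)+1.$$
Lemma 5(2) applies again. ∎

**Lemma 9.** *Over $t$ rounds, $\mathsf{Repair}$ is called $O(n^5t\log t)$ times.*

*Proof.* We first bound the clock. By Lemma 1, the sequences $r_i(T^k)$ and $r_i(X^k)$ are nondecreasing, so each has total variation at most $t$. The sequence $\lfloor|T^k\setminus X^k|/n\rfloor$ starts at zero, is nonnegative, and rises by at most one per round. Its total variation is at most $2t$. Each ceiling therefore has total variation at most $4t$, and
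$$\tau^t\le(4n+1)t.$$
We always have $0\le W\le t$, and the decreases of $W$ sum to at most $\tau^t$. So at most $t+\tau^t$ calls return in line 2. Every other call creates a record.

Next, we bound the number of records above a given one. Let $P_1$ be on the stack at the end of round $k$, with data $D,R,s,p$ and with $V^\pm$ as in (6). Let $P_1,\dots,P_m$ be the records from $P_1$ to the top. Each of their creations lowered $q(N)$ by one. The stack just after the creation of $P_l$ is the same as the stack just before the creation of $P_{l+1}$. Between these two moments, the net increase of $q(N)$ is thus at most the sum of the intervening increases of ceilings.

After the call that created $P_m$, we therefore have
$$W^\circ-V^-\le W\le q(N)\le q^\circ(N)-m+V^+,$$
where $\circ$ refers to $P_1$. By (6), $m\le q^\circ(N)-W^\circ+s$. When $P_1$ was created, in round $k_0$, each $i\in D$ satisfied
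$$q_i^\circ-u_i^\circ\le r_i(T^{k_0})-u_i^\circ\le|F_i|\le|R|.$$
So the deficit at that moment was at most $n|R|$. Since $|R|<2n^3(s+1)$ and $s+1<2p$,
$$m\le n|R|+s\le5n^4p.\tag{7}$$

Now consider a round $k$ in which records are deleted, and let $p$ be the period of the lowest deleted record. By (7), applied to round $k-1$, at most $5n^4p$ records are deleted. The expiry time of that record is a multiple of $p$ in $(\tau^{k-1},\tau^k]$. These intervals are disjoint, so a given $p$ occurs in at most $\tau^t/p$ rounds.

Periods are powers of two and are at most $t$. Hence at most $5n^4\tau^t(1+\log_2t)$ records are ever deleted. By (7), at most $5n^4t$ remain at the end. The bound on $\tau^t$ completes the proof. ∎

*Proof of Theorem 3.* Each round ends with an optimal allocation, which is NW and max-USW. All quotas are met, so it is MMS by Lemma 8. Step 4 leaves no strong envy towards agents above their quotas, and Lemma 8 excludes strong envy towards all other agents. So it is EF1.

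Insertions make $O(t\log^2t)$ reassignments by Lemma 3. By Observation 2 and Lemma 9, repairs move $O(n^3\log t)\cdot O(n^5t\log t)$ goods. Each insertion or repair raises $G$ by at most $2(n-1)$, so Observation 1 bounds the number of envy moves by $O(n^6t\log t)$. The total is $O(n^8t\log^2t)$. ∎

## 4 Allocation of Chores

In this section, costs are supermodular binary. Chores cannot be discarded, so the algorithm's allocations and those in the benchmarks must be complete.

**Definition 4 (EF1 for Chores).** An allocation is EF1 if, for all $i,j$ with $A_i\neq\emptyset$, some $e\in A_i$ satisfies $c_i(A_i-e)\le c_i(A_j)$.

**Definition 5 (MMS and USC).** Let $\mathsf{MMS}_i^k$ be the minimum of $\max_jc_i(B_j)$ over complete allocations $\bf B$ of $T^k$. For $\alpha\ge1$, an allocation is $\alpha$-MMS if $c_i(A_i)\le\alpha\,\mathsf{MMS}_i^k$ for all $i$. It is $\alpha$-min-USC if $\sum_ic_i(A_i)$ is at most $\alpha$ times the minimum over complete allocations. We omit $\alpha$ when it equals one.

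### 4.1 The Necessity of Reassignments

The inapproximability of MMS and USC in [20] persists with any sublogarithmic number of reassignments per item.

**Theorem 4.** *Let $\alpha\ge1$. For two agents with supermodular binary costs, every deterministic algorithm that maintains a complete $\alpha$-MMS allocation, or that maintains a complete $\alpha$-min-USC allocation, makes $\Omega(t\log t)$ reassignments on some instance with $t$ chores.*

*Proof.* In a path instance, a perfect allocation has cost zero. Each agent can also divide the chores into two bundles of cost zero by splitting her pairs of duplicates. Both benchmarks are therefore zero, and either requirement forces a perfect allocation in every round. Lemma 4 applies. ∎

### 4.2 Minimum Cost with Both EF1 and MMS

We maintain an optimal clean allocation ${\bf B}$. The chores that it leaves unallocated are divided into sets $Z_1,\dots,Z_n$, and agent $i$ receives $A_i=B_i\cup Z_i$. Define her *load* by
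$$w_i=r_i(X^k)+|Z_i|.$$
By Lemma 1, $w_i=|A_i\cap X^k|$. Balancing these loads gives both fairness notions at once.

---

**Algorithm 3: Water-Filling Algorithm**

Start with all sets empty. When $e_k$ arrives:

1. Run $\mathsf{Insert}(e_k)$ on $\bf B$. If $e_k$ stays unallocated, put it into a pool.
2. For each $i$, move $\min\{|Z_i|,\ r_i(X^k)-r_i(X^{k-1})\}$ chores from $Z_i$ into the pool.
3. While the pool is nonempty, move one of its chores to $Z_i$ for an agent $i$ of minimum load.

---

**Theorem 5.** *For any number of agents with supermodular binary costs, the Water-Filling Algorithm ends every round with a complete allocation that is EF1, MMS, and min-USC. Over $t$ rounds it makes $O(t\log^2t)$ reassignments, with a constant independent of $n$.*

*Proof.* We first show by induction that every round ends with
$$Z_i\ne\emptyset\quad\Longrightarrow\quad w_i\le w_j+1\ \text{ for all }j\in N.\tag{8}$$
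After step 2, no load is smaller than at the end of the previous round, and every agent with $Z_i\ne\emptyset$ has her previous load. So (8) holds at that point. Adding a chore to an agent of minimum load preserves it.

Write $X=X^k$. Lemma 1 gives $Z_i\subseteq X\subseteq\mathrm{cl}_i(B_i)$. Hence $c_i(A_i)=|Z_i|$, and removing a chore of $Z_i$ lowers this cost by one.

**USC.** The total cost is $k-\mathrm{opt}^k$. Any complete allocation ${\bf A}'$ has cost $k-\sum_ir_i(A_i')\ge k-\mathrm{opt}^k$.

An agent with $Z_i=\emptyset$ has cost zero and satisfies both fairness conditions. Fix an agent $i$ with $Z_i\ne\emptyset$.

**EF1.** For $e\in Z_i$ and any agent $j$, inequality (8) gives
$$c_i(A_i-e)=w_i-1-r_i(X)\le|A_j\cap X|-r_i(X)\le c_i(A_j\cap X)\le c_i(A_j).$$

**MMS.** The loads sum to $|X|$, so (8) gives $w_i\le\lceil|X|/n\rceil$. Every complete allocation has a bundle with at least $\lceil|X|/n\rceil$ chores of $X$. Therefore
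$$\mathsf{MMS}_i^k\ge\lceil|X|/n\rceil-r_i(X)\ge w_i-r_i(X)=c_i(A_i).$$

**Reassignments.** Step 1 makes $O(t\log^2t)$ reassignments by Lemma 3. Over all rounds, step 2 moves at most $\rho(X^t)\le\mathrm{opt}^t\le t$ chores into the pool. ∎

## 5 Conclusion and Future Work

For submodular binary goods and supermodular binary chores, exact EF1, exact MMS, and optimal efficiency can be maintained together with few reassignments. The amortized number is $O(\log^2t)$ for chores, and also for goods when the number of agents is fixed. Our upper and lower bounds differ by a factor of $\log t$ and, for goods, by a polynomial in $n$.

The main question left by our results is whether goods admit a polylogarithmic bound independent of $n$. We do not know this even for EF1 with maximum welfare. It would also be interesting to determine how far the ratio $\frac12$ for goods can be improved when each round may make only a constant number of reassignments.
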